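\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}

\begin{document}
\sloppy

\title{On a Local Lemma for Functions of Normal Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
We prove a local lemma for arbitrary events determined by jointly normal
vectors of bounded dimension, whose joint covariance may be singular.
In the scalar case the dependency degree is replaced by its logarithm times
the largest row sum of squared correlations. For scalar events that are rare
under all shifts of the mean, we remove the logarithm and find the sharp
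spectral threshold.
}
\end{abstract}

\section{Results}

Grigoriev and Molchanov \cite{gm1,gm2} compared sums of functions of dependent
normal vectors with sums of independent terms. We keep their setting.
Let $\bar Y_\alpha$, $\alpha=1,\dots,N$, be standard normal vectors in
$\R^{d_\alpha}$ whose joint distribution is normal. Let $s_{\alpha,\beta}$ be the
largest singular value of $R^{\alpha,\beta}=\E\bar Y_\alpha\bar Y_\beta^T$, so
that $s_{\alpha,\alpha}=1$. Let $c^-$ and $c^+$ be the smallest and the largest
eigenvalues of the block matrix $R=(R^{\alpha,\beta})$.
All sets and functions below are Borel.

\begin{Theorem}[\cite{gm1,gm2}]\label{ThGM}
If the variables $\varphi_\alpha(\bar Y_\alpha)$ are centered and square
integrable, then
$$
C_-\sum_\alpha\|\varphi_\alpha(\bar Y_\alpha)\|_2^2\le
\Big\|\sum_\alpha\varphi_\alpha(\bar Y_\alpha)\Big\|_2^2\le
C_+\sum_\alpha\|\varphi_\alpha(\bar Y_\alpha)\|_2^2 ,
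$$
where $C_\pm=1\pm\sigma_0$ and $\sigma_0$ is the largest eigenvalue of
$(s_{\alpha,\beta})-I$. If all $d_\alpha=1$, the optimal constants are $c^\pm$.
\end{Theorem}

Chen, Dafnis and Paouris found the counterpart for products.

\begin{Theorem}[\cite{cdp}]\label{ThCDP}
For non-negative functions $f_\alpha$,
$$
\prod_\alpha\|f_\alpha(\bar Y_\alpha)\|_{c^-}\le
\E\prod_\alpha f_\alpha(\bar Y_\alpha)\le
\prod_\alpha\|f_\alpha(\bar Y_\alpha)\|_{c^+},
$$
where the left inequality requires $c^->0$.
\end{Theorem}

Both lower bounds are void as soon as the variables satisfy one linear relation.
In that case it is not even clear when rare events
$\{\bar Y_\alpha\in A_\alpha\}$ can all be avoided. Put
$$
\Delta_0=\max_\alpha\#\{\beta:s_{\alpha,\beta}\ne0\},\qquad
\Delta_1=\max_\alpha\sum_\beta s_{\alpha,\beta},\qquad
\Delta_2=\max_\alpha\sum_\beta s_{\alpha,\beta}^2 .
$$
Then $1\le\Delta_2\le\Delta_1\le\Delta_0\le N$ and $\Delta_2\le1+\sigma_0^2$.
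In the scalar case also $\Delta_2\le c^+$.

The Lov\'asz local lemma \cite{el} avoids events of probability at most
$1/(e\Delta_0)$. It counts every nonzero correlation, however small, as full
dependence. Our main result shows that, for fixed dimensions and bounded
$\Delta_2$, only the logarithm of $\Delta_0$ matters.

\begin{Theorem}\label{ThMain}
For every $d\ge1$ and $\eps\in(0,1)$ there is $c=c(d,\eps)>0$ with the following
property. Let all $d_\alpha\le d$, and put
$\Delta=\min\{\Delta_1,\ \Delta_2\log(2\Delta_0)\}$. If
$$
\Pp(\bar Y_\alpha\in A_\alpha)\le(c/\Delta)^{d_\alpha},\qquad\alpha=1,\dots,N,
$$
then
$$
\Pp(\bar Y_\alpha\notin A_\alpha\ \text{for all }\alpha)\ge(1-\eps)^N .
$$
\end{Theorem}

Nothing is assumed about $c^-$ or about the shape of the sets.
For example, take the $2n$ coordinates of $\xi$ and $O\xi$, where $\xi$ is
standard normal in $\R^n$ and $O$ is an orthogonal matrix without zero entries.
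Here $c^-=0$, and both the union bound and the Lov\'asz lemma need probabilities
of order $1/n$. Since $\Delta_2=2$, Theorem~\ref{ThMain} allows order $1/\log n$.

If $k$ scalar variables coincide, then $\Delta_1=\Delta_2=k$, and events of
probability $1/k$ can cover the whole space. So for $d=1$ the condition
$c/\Delta_1$ is optimal up to the constant, and the condition
$c/(\Delta_2\log(2\Delta_0))$ is optimal up to the logarithm. We do not know
whether the logarithm is needed, and we do not claim that the exponent
$d_\alpha$ is optimal.

For scalar variables $Y_1,\dots,Y_N$ and events that stay rare when the mean is
shifted, we obtain the exact threshold. Given $p_i\ge0$, put
$P=\mathrm{diag}(p_i)$ and let $\kappa$ be the largest eigenvalue of
$P^{1/2}RP^{1/2}$. Thus $\kappa\le c^+\max_i p_i$.

\begin{Theorem}\label{ThShift}
Let $f_i:\R\to[0,1]$ satisfy $\E f_i(Y_i+t)\ge1-p_i$ for all $t\in\R$.
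If $\kappa<1$, then
$$
\E\prod_i f_i(Y_i)\ge\exp\Big(-\frac{6}{(1-\kappa)^2}\sum_i p_i\Big).
$$
For $\kappa>1$ arbitrarily close to $1$, the left side can vanish.
\end{Theorem}

In the limit of large variance the bound becomes a determinant.

\begin{Theorem}\label{ThDet}
Let $f_i:\R\to[0,1]$ satisfy $y^{-1}\int_0^y f_i\to1-p_i$ as $|y|\to\infty$.
If $\kappa<1$, then
\begin{equation}\label{det}
\liminf_{\sigma\to\infty}\E\prod_i f_i(\sigma Y_i)\ge\det(I-PR).
\end{equation}
If all $p_i<1/c^+$, then every limit point of this expectation lies between
\begin{equation}\label{twosided}
\prod_i(1-c^+p_i)^{1/c^+}\qquad\text{and}\qquad\prod_i(1-p_i)^{1/c^+}.
\end{equation}
For every integer value of $c^+$ there are examples attaining each of these bounds.
\end{Theorem}

Note that both bounds in (\ref{twosided}) involve only the largest eigenvalue.
For periodic functions we get a statement about linear forms on
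$\mathbb T=\R/\mathbb Z$.

\begin{Corollary}\label{CorTorus}
Let $a_i\in\mathbb Z^n\setminus\{0\}$, and let $A_i\subset\mathbb T$ have measure
$p_i>0$. Let $R$ be the Gram matrix of the normalized vectors $a_i$ in any inner
product for which $\kappa<1$. Then the set
$\{x\in\mathbb T^n:\ a_i\cdot x\notin A_i\ \text{for all }i\}$
has measure at least $\det(I-PR)>0$. Such an inner product exists if
$\sum_{i\in S}p_i<\dim\mathrm{span}\{a_i:i\in S\}$ for every non-empty $S$.
\end{Corollary}

For the forms $x$, $y$, $x+y$ and $p_i=p<2/3$ this gives $(1-3p/2)^2$, the sharp
bound from the circle version of Pollard's theorem \cite{pollard}. Existence
results of this kind for arcs were obtained recently by Jafari \cite{jafari} and
Naserasr \cite{naserasr} for flows in graphs, and by Alon, Buci\'c and Davies
\cite{abd} for lattice zonotopes. We claim nothing new about existence for arcs.
The corollary adds arbitrary sets and the bound on the measure.

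The proofs find points outside all the events as minimizers of an energy, an idea
that goes back to Bang's plank theorem \cite{bang}. The set of minimizers is
measured by the Alexandrov--Bakelman--Pucci argument. Closely related uses of it
are the inverse Brascamp--Lieb inequalities of Barthe and Wolff \cite{bw} and
\v Sver\'ak's quasiconvexity theorem \cite{sverak}. The latter, together with
Hadamard's inequality, also yields the determinant bound in
Corollary~\ref{CorTorus}. The main difficulty in Theorem~\ref{ThMain} is that a
set of small Gaussian measure may contain the whole exterior of a ball, so
\emph{every} block of the minimizer must stay bounded. We achieve this by using
Shearer's polynomial \cite{shearer,ss} as a barrier.

\section{Proof of Theorem \ref{ThMain}}

Write $\bar Y_\alpha=B_\alpha\xi$, where $\xi$ is standard normal in $\R^n$.
Then $B_\alpha B_\beta^T=R^{\alpha,\beta}$ and $B_\alpha B_\alpha^T=I$.

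We use two facts about convex functions (see \cite{brenier} and
\cite[Section 4]{mccann}). First, a finite convex function $u$ on $\R^n$ has a
second order Taylor expansion almost everywhere, and for $F\ge0$
\begin{equation}\label{area}
\int F(\nabla u(z))\det\nabla^2u(z)\,dz\le\int F(x)\,dx .
\end{equation}
Second, Lebesgue measure on a non-empty bounded open set $O$ is carried to
Lebesgue measure on the centered ball of the same volume by the gradient of a
convex function, whose Hessian has determinant $1$ almost everywhere in $O$.

\begin{Lemma}\label{LemABP}
Let $V(x,w)$ be a real function on a set of pairs $(x,w)$ with $x\in\R^n$.
Suppose that for each $w$ it is a $C^2$ function of $x$ on an open set, and that
for each $z\in\R^n$ the function
\begin{equation}\label{min}
(x,w)\mapsto\tfrac12|x-z|^2+V(x,w)
\end{equation}
attains its minimum. Let $F,H\ge0$ satisfy
$$
H(z)\,e^{(|x|^2-|z|^2)/2}\det\big(I+\nabla_x^2V(x,w)\big)\le F(x)
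$$
for every $z$ and every minimizer $(x,w)$ of (\ref{min}).
Then $\E H(\xi)\le\E F(\xi)$.
\end{Lemma}

\begin{proof}
At a minimizer,
\begin{equation}\label{opt}
\nabla_xV=z-x,\qquad J:=I+\nabla_x^2V\ge0 .
\end{equation}
The function $u(z)=\max_{x,w}\big(\langle x,z\rangle-\frac12|x|^2-V(x,w)\big)$
is finite and convex. Suppose that it has a second order expansion at $z$, and let
$(x,w)$ be a minimizer for this $z$. Then $x=\nabla u(z)$. For $\eta>0$, use the
pair $(x+(J+\eta I)^{-1}h,\,w)$ in the definition of $u(z+h)$. This gives
$$
u(z+h)\ge u(z)+\langle x,h\rangle+\tfrac12\langle(J+\eta I)^{-1}h,h\rangle+o(|h|^2).
$$
Hence $\nabla^2u(z)\ge(J+\eta I)^{-1}$, and letting $\eta\to0$ we get
$\det J\cdot\det\nabla^2u(z)\ge1$. Therefore, for almost every $z$,
$$
H(z)e^{-|z|^2/2}\le F(\nabla u(z))\,e^{-|\nabla u(z)|^2/2}\det\nabla^2u(z).
$$
It remains to integrate and apply (\ref{area}).
\end{proof}

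For $A\subset\R^k$, let $\rad A$ be the radius of the ball with the same Lebesgue
measure as $A$.

\begin{Lemma}\label{LemPsi}
Let $A\subset\R^k$ be compact with $\rad A<r$. There is a smooth convex function
$\psi$ on $\R^k$ such that $\psi(0)=0$, $|\nabla\psi|\le r$, and
$\nabla^2\psi(y)$ has an eigenvalue at least $1$ for every $y\in A$.
\end{Lemma}

\begin{proof}
Take a non-empty bounded open set $O\supset A$ with $\rad O<r$, and let $\psi_0$
be the convex function from the second fact above. Replace $\psi_0$ by the
supremum of its tangent affine functions at those points of $O$ where
$|\nabla\psi_0|\le r$. This does not change $\psi_0$ on $O$, and makes it
$r$-Lipschitz on $\R^k$.

By the inequality between arithmetic and geometric means,
$\tr\nabla^2\psi_0\ge k$ almost everywhere in $O$. The singular part of the
distributional Hessian is non-negative, so the same inequality holds in $O$ in
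the sense of distributions. Convolve $\psi_0$ with a smooth probability density
of sufficiently small support, and subtract a constant.
\end{proof}

Fix $d$ and $\eps$. Choose $L$ with $\Pp(|\xi_1|\le L)^d\ge1-\eps$. Put
$L_1=L\sqrt d+1$ and
$$
K=\{z\in\R^n:\ |B_\alpha z|\le L\sqrt d\ \text{for all }\alpha\}.
$$
\v Sid\'ak's inequality \cite{sidak} says that
$\Pp(|X_j|\le L\ \text{for all }j)\ge\prod_j\Pp(|X_j|\le L)$ for every centered
normal vector $(X_j)$. Applied to all coordinates of all $\bar Y_\alpha$, it gives
\begin{equation}\label{sidak}
\Pp(\xi\in K)\ge(1-\eps)^N .
\end{equation}

\begin{Proposition}\label{Prop}
There are $c_1>0$ and $C_1\ge2$, depending only on $d$ and $\eps$, with the
following property. Let
$$
(r,W)=(c_1/\Delta_1,\ C_1)\qquad\text{or}\qquad
(r,W)=(c_1/\Delta_2,\ C_1\log(2\Delta_0)).
$$
If $\rad A_\alpha<r$ for all $\alpha$, then
$$
\Pp\big(\bar Y_\alpha\notin A_\alpha\ \text{and}\ |\bar Y_\alpha|\le W\
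\text{for all }\alpha\big)\ge(1-\eps)^{2N}.
$$
\end{Proposition}

\begin{proof}
We may assume that the $A_\alpha$ are compact: enlarge them to open sets of radius
less than $r$, and exhaust these by compact sets. Let $\psi_\alpha$ be given by
Lemma~\ref{LemPsi}. If $B_\alpha x\in A_\alpha$, choose a unit eigenvector $e$ of
$\nabla^2\psi_\alpha(B_\alpha x)$ with eigenvalue at least $1$, and put
$v=B_\alpha^Te$. Then
\begin{equation}\label{v}
|v|=1,\qquad|B_\gamma v|\le s_{\gamma,\alpha}\ \text{ for all }\gamma,\qquad
\partial_v^2\big[\psi_\alpha(B_\alpha x)\big]\ge1 .
\end{equation}
In each of the two cases we construct $V$ as in Lemma~\ref{LemABP} such that,
for $z\in K$, every minimizer of (\ref{min}) satisfies
\begin{gather}
B_\alpha x\notin A_\alpha\quad\text{and}\quad|B_\alpha x|\le W
\qquad\text{for all }\alpha,\label{goal1}\\
\langle x,x-z\rangle+\tr\nabla_x^2V\le\eps N .\label{goal2}
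\end{gather}
This is enough. Indeed, $\frac12(|x|^2-|z|^2)\le\langle x,x-z\rangle$, and
$\det J\le e^{\tr(J-I)}$ for $J\ge0$. So Lemma~\ref{LemABP} applies with
$H=e^{-\eps N}\mathbf 1_K$ and with $F$ the indicator of (\ref{goal1}).
The claim then follows from (\ref{sidak}).

\medskip\noindent
{\it The first case.} Take $c_1\le\eps/(2L_1)$, $C_1\ge L_1$ and
$V(x)=-2\sum_\alpha\psi_\alpha(B_\alpha x)$. Since $V$ is Lipschitz, the minimum
in (\ref{min}) is attained. By (\ref{opt}),
$x-z=2\sum_\alpha B_\alpha^T\nabla\psi_\alpha(B_\alpha x)$. Hence
$|B_\gamma(x-z)|\le2r\Delta_1\le1$, and $|B_\gamma x|\le L_1$ for $z\in K$.
It follows that $\langle x,x-z\rangle\le2rL_1N\le\eps N$. As $V$ is concave, this
proves (\ref{goal2}). If $B_\alpha x\in A_\alpha$, then (\ref{v}) gives
$1+\partial_v^2V\le-1$, contrary to (\ref{opt}).

\medskip
The second case takes five steps.

\medskip\noindent
{\it Step 1. Shearer's polynomial.} The facts in this step are standard
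\cite{shearer,ss}. Call distinct indices $\beta,\gamma$ adjacent if
$s_{\beta,\alpha}s_{\gamma,\alpha}\ne0$ for some $\alpha$. Let $\mathcal N(\gamma)$
consist of $\gamma$ and the indices adjacent to it; it has at most $\Delta_0^2$
elements. For $S\subset[N]=\{1,\dots,N\}$ and $m\in[0,\infty)^N$ put
$$
Z_S(m)=\sum_T\prod_{\gamma\in T}(-m_\gamma),
$$
where $T$ runs over the subsets of $S$ containing no adjacent pair. Write
$Z=Z_{[N]}$ and $\mathcal R=\{m:\ Z_S(m)>0\text{ for all }S\}$. For $\gamma\in S$,
\begin{equation}\label{rec}
Z_S=Z_{S\setminus\{\gamma\}}-m_\gamma Z_{S\setminus\mathcal N(\gamma)} .
\end{equation}
On $\mathcal R$ this shows that $Z_S$ decreases as $S$ grows, and then that
$Z_S\le(1-m_\gamma)Z_{S\setminus\{\gamma\}}$. So on $\mathcal R$
\begin{equation}\label{Zup}
m_\gamma<1,\qquad\frac{\partial Z}{\partial m_\gamma}<0,\qquad
-\log Z\ge\sum_\gamma m_\gamma .
\end{equation}
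The set $\mathcal R$ is open in $[0,\infty)^N$. Since $Z_S\ge Z$ on $\mathcal R$,
the set $\{m\in\mathcal R:Z(m)\ge\eta\}$ is closed for every $\eta>0$.

Next, we have the implication
\begin{equation}\label{Zlow}
\max_\gamma m_\gamma\le\frac1{4\Delta_0^2}\quad\Longrightarrow\quad
m\in\mathcal R\ \text{ and }\ -\log Z\le4\sum_\gamma m_\gamma .
\end{equation}
To see this, we show by induction on $\#S$ that
$Z_S\ge(1-2m_\gamma)Z_{S\setminus\{\gamma\}}>0$ for $\gamma\in S$. The inductive
hypothesis gives
$$
Z_{S\setminus\{\gamma\}}\ge
\Big(1-2\sum_{\beta\in\mathcal N(\gamma)}m_\beta\Big)Z_{S\setminus\mathcal N(\gamma)}
\ge\tfrac12Z_{S\setminus\mathcal N(\gamma)},
$$
and (\ref{rec}) completes the induction. Now use $1-2m_\gamma\ge e^{-4m_\gamma}$.

\medskip\noindent
{\it Step 2. The energy.} Put
$$
\ell=1+\tfrac32L\sqrt d,\qquad b=2(\ell+4),\qquad
\tau=\frac{\eps}{b+d+3},\qquad a=4\Delta_2+\frac6\tau .
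$$
Choose $\mu_0=\mu_0(d,\eps)\in(0,\min\{\tau,1/4\}]$ so small that
$25u(b+\log(1/u))^2<\tau$ for $0<u\le\mu_0$. Set
$$
\mu=\mu_0/\Delta_0^2,\qquad\Lambda=b+\log(1/\mu).
$$
Then $25\mu\Lambda^2<\tau$, and $4\Lambda\le W$ if $C_1=C_1(d,\eps)$ is large
enough. Take $c_1\le\tau/40$, so that $r\le1/(4a)$. The functions
$$
\phi_\gamma(y)=\sqrt{1+|y|^2}-2a\psi_\gamma(y)
$$
then satisfy
\begin{equation}\label{phi}
\tfrac12|y|\le\phi_\gamma\le1+\tfrac32|y|,\quad
|\nabla\phi_\gamma|\le\tfrac32,\quad
\langle y,\nabla\phi_\gamma\rangle\ge-\tfrac12,\quad
\nabla^2\phi_\gamma\le I-2a\nabla^2\psi_\gamma\le I .
\end{equation}
We use auxiliary variables $w=(t,\theta)\in[0,\infty)^N\times\R$. Define
$$
q_\gamma=\phi_\gamma(B_\gamma x)+2at_\gamma-4\sum_\beta s_{\gamma,\beta}^2t_\beta,
\qquad m_\gamma=\mu e^{q_\gamma-\theta},
$$
and, on the set where $m\in\mathcal R$,
$$
V(x,t,\theta)=-\frac\tau\mu\log Z(m)+\tau N\theta-2\sum_\gamma t_\gamma .
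$$
Increasing $t_\alpha$ will compensate the other blocks for a move in the direction
(\ref{v}). The variable $\theta$ will control the Jacobian.

Since $a\ge4\Delta_2$, we have $\sum q_\gamma\ge a\sum t_\gamma\ge0$. Use
$e^u\ge u/2$ if $\theta\ge0$, and $e^u\ge2u$ if $\theta<0$. In both cases
$$
\sum_\gamma e^{q_\gamma-\theta}+N\theta\ge\tfrac12\sum_\gamma q_\gamma+\tfrac12N|\theta| .
$$
Together with (\ref{Zup}) and $\tau a\ge6$, this gives
\begin{equation}\label{coercive}
V\ge\sum_\gamma t_\gamma+\tfrac12\tau N|\theta| .
\end{equation}
So on each sublevel set of (\ref{min}) the variables $x,t,\theta$ are bounded, and
then $Z(m)$ is bounded away from zero. By Step 1 the sublevel sets are compact.
The domain of $V$ is non-empty by (\ref{Zlow}), so the minimum is attained for
every $z$.

\medskip\noindent
{\it Step 3. All blocks are bounded.} From now on $z\in K$, and $(x,t,\theta)$ is a
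minimizer. At the competing point $(z,0,\ell)$ all $m_\gamma\le\mu$, so there
$V\le\tau N(4+\ell)$ by (\ref{Zlow}). Hence (\ref{coercive}) yields
\begin{equation}\label{budget}
|x-z|^2\le\tau bN,\qquad|\theta|\le b .
\end{equation}
Since $m_\gamma<1$, we get $q_\gamma\le\Lambda$ for every $\gamma$. At an index where
$t_\gamma$ is largest we have $q_\gamma\ge at_\gamma$, so
$a\max_\beta t_\beta\le\Lambda$. Therefore, for every $\gamma$,
$$
\tfrac12|B_\gamma x|\le\phi_\gamma(B_\gamma x)\le
q_\gamma+4\Delta_2\max_\beta t_\beta\le2\Lambda .
$$
As $|B_\gamma z|\le\Lambda$, we obtain
\begin{equation}\label{bounded}
|B_\gamma x|\le4\Lambda\le W,\qquad|B_\gamma(x-z)|\le5\Lambda .
\end{equation}

\medskip\noindent
{\it Step 4. No event occurs.} At the minimizer put
$$
\nu_\gamma=-\frac{m_\gamma}{\mu Z}\frac{\partial Z}{\partial m_\gamma}>0 .
$$
Below $\nabla$ acts on $x$. The conditions $\partial_\theta V=0$ and (\ref{opt}) read
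\begin{equation}\label{stat}
\sum_\gamma\nu_\gamma=N,\qquad
z-x=-\frac\tau\mu\frac{\nabla Z}{Z}=\tau\sum_\gamma\nu_\gamma\nabla q_\gamma .
\end{equation}
Differentiating twice and using (\ref{stat}), we find
\begin{equation}\label{hess}
\nabla^2V=\frac\mu\tau(z-x)(z-x)^T
+\tau\sum_\gamma\nu_\gamma\big(\nabla^2q_\gamma+\nabla q_\gamma\nabla q_\gamma^T\big)
-\frac{\tau}{\mu Z}\,Q,
\end{equation}
where
$$
Q=\sum_{\beta,\gamma}\frac{\partial^2Z}{\partial m_\beta\partial m_\gamma}
\nabla m_\beta\nabla m_\gamma^T .
$$
By the definition of $Z$, only distinct non-adjacent pairs contribute to $Q$.

Suppose that $B_\alpha x\in A_\alpha$, and take $v$ as in (\ref{v}). The derivative
$\partial_vm_\gamma$ vanishes unless $s_{\gamma,\alpha}\ne0$, and any two such
indices are adjacent. So $\langle Qv,v\rangle=0$. By (\ref{v}) and (\ref{phi}),
$$
\partial_v^2q_\gamma+(\partial_vq_\gamma)^2\le
\tfrac{13}4s_{\gamma,\alpha}^2-2a\mathbf 1_{\{\gamma=\alpha\}}
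\le-\frac{\partial q_\gamma}{\partial t_\alpha} .
$$
By (\ref{bounded}), $|\langle z-x,v\rangle|\le5\Lambda$. Also
$\partial V/\partial t_\alpha=\tau\sum_\gamma\nu_\gamma\,\partial q_\gamma/\partial t_\alpha-2$.
So (\ref{hess}) gives
$$
\big(1+\partial_v^2V\big)+\frac{\partial V}{\partial t_\alpha}
\le1+\frac{25\mu\Lambda^2}{\tau}-2<0 .
$$
But both terms on the left are non-negative at a minimizer: the first by
(\ref{opt}), and the second because $t_\alpha$ may be increased. This contradiction
and (\ref{bounded}) prove (\ref{goal1}).

\medskip\noindent
{\it Step 5. The Jacobian.} If $\beta,\gamma$ are distinct and non-adjacent, then
$B_\beta B_\gamma^T=0$, so $\nabla m_\beta$ and $\nabla m_\gamma$ are orthogonal.
Hence $\tr Q=0$. From (\ref{phi}), (\ref{budget}), (\ref{stat}) and (\ref{hess})
we get
$$
\tr\nabla^2V\le\mu bN+\tau\big(d+\tfrac94\big)N,
$$
$$
\langle x,x-z\rangle=
-\tau\sum_\gamma\nu_\gamma\langle B_\gamma x,\nabla\phi_\gamma(B_\gamma x)\rangle
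\le\tfrac12\tau N .
$$
The sum is at most $\tau(b+d+3)N=\eps N$, which is (\ref{goal2}).
\end{proof}

We now deduce Theorem~\ref{ThMain}. Choose the pair $(r,W)$ for which
$W/r=C_1\Delta/c_1$. Put $A_\alpha^0=A_\alpha\cap\{|y|\le L_1\}$. The normal density
is bounded below on this ball, so for some $C_2=C_2(d,\eps)$
$$
\rad A_\alpha^0\le C_2\,\Pp(\bar Y_\alpha\in A_\alpha)^{1/d_\alpha}\le C_2c/\Delta .
$$
Fix $c<c_1/(C_1C_2)$. Then $W\rad A_\alpha^0<r$.

Write $\xi=\sqrt{1-W^{-2}}\,\xi'+W^{-1}\xi''$ with independent standard normal
$\xi'$ and $\xi''$. Given $\xi'\in K$, apply Proposition~\ref{Prop} to the vectors
$B_\alpha\xi''$ and the sets $W\big(A_\alpha^0-\sqrt{1-W^{-2}}\,B_\alpha\xi'\big)$.
With conditional probability at least $(1-\eps)^{2N}$ we have
$B_\alpha\xi\notin A_\alpha^0$ and $|B_\alpha\xi|\le L_1$ for all $\alpha$, and hence
$B_\alpha\xi\notin A_\alpha$ for all $\alpha$. By (\ref{sidak}), no event occurs with
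probability at least $(1-\eps)^{3N}$. Replacing $\eps$ by $\eps/3$ finishes the proof.
$\Box$

\section{Proof of Theorems \ref{ThShift} and \ref{ThDet}}

Write $Y_i=\langle u_i,\xi\rangle$ with unit vectors $u_i\in\R^n$. Then $\kappa$ is
the largest eigenvalue of $\sum_ip_iu_iu_i^T$.

Let $g_i:\R\to[0,1]$ be continuous. Put
$$
G_i(y)=\int_0^yg_i,\qquad y_i=\langle u_i,x\rangle,\qquad
V(x)=-\sum_i\int_0^{y_i}G_i .
$$
At a minimizer of (\ref{min}), the conditions (\ref{opt}) become
\begin{equation}\label{opt2}
x-z=\sum_iG_i(y_i)u_i,\qquad J=I-\sum_ig_i(y_i)u_iu_i^T\ge0 .
\end{equation}
Let $D=\mathrm{diag}(g_i(y_i))$. The matrices $I-J$ and $D^{1/2}RD^{1/2}$ have the
same nonzero eigenvalues. So $I-D^{1/2}RD^{1/2}\ge0$, and Hadamard's inequality gives
$$
\det J=\det(I-D^{1/2}RD^{1/2})\le\prod_i(1-g_i(y_i)).
$$
Suppose that the minimum in (\ref{min}) is always attained, and that
$\frac12(|x|^2-|z|^2)\le\Omega(z)$ at every minimizer. Then Lemma~\ref{LemABP} yields
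\begin{equation}\label{master}
\E\prod_i(1-g_i(Y_i))\ge\E e^{-\Omega(\xi)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{ThShift}]
Mollification preserves the hypothesis, and the mollified functions converge to
$f_i$ almost everywhere. So we may assume that $g_i=1-f_i$ is continuous.

Let $y>0$. Consider Lebesgue measure on $[0,y]$ with atoms of mass $\sqrt{\pi/2}$
added at $0$ and $y$. Its convolution with the standard normal density is at least
$1$ on $[0,y]$, because $\Pp(\xi_1>s)\le\frac12e^{-s^2/2}$ for $s\ge0$. Integrate
the inequality $\E g_i(Y_i+t)\le p_i$ against this measure, and argue in the same
way for $y<0$. We obtain
\begin{equation}\label{Gbound}
|G_i(y)|\le p_i\big(|y|+\sqrt{2\pi}\big).
\end{equation}
Since $\kappa<1$, it follows that the minimum in (\ref{min}) is attained.

At a minimizer put $z_i=\langle u_i,z\rangle$, and define $q,h_0,h_1\ge0$ by
$$
q^2=\sum p_i\big(|y_i|+\sqrt{2\pi}\big)^2,\quad h_0^2=\sum p_iz_i^2,\quad
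h_1^2=\sum p_i\big(|z_i|+\sqrt{2\pi}\big)^2 .
$$
By (\ref{opt2}), (\ref{Gbound}) and the Cauchy--Schwarz inequality,
$|x-z|\le\sqrt\kappa\,q$ and $|\langle x-z,z\rangle|\le qh_0$. The triangle
inequality gives $q\le h_1+\sqrt\kappa\,|x-z|\le h_1+\kappa q$. Hence
$$
\tfrac12(|x|^2-|z|^2)\le qh_0+\tfrac12\kappa q^2\le
\frac{h_0h_1}{1-\kappa}+\frac{\kappa h_1^2}{2(1-\kappa)^2}=:\Omega(z).
$$
For $z=\xi$ we have $\E h_0^2=\sum p_i$ and
$\E h_1^2=(5+2\pi)\sum p_i\le12\sum p_i$. So
$$
\E\Omega(\xi)\le\frac{\sqrt{12}\,(1-\kappa)+6\kappa}{(1-\kappa)^2}\sum p_i
\le\frac{6}{(1-\kappa)^2}\sum p_i .
$$
The bound now follows from (\ref{master}) and Jensen's inequality.

For sharpness, let $Y_1=\dots=Y_k$, and let $1-f_i$ be the indicator of
$\eta\big([\frac{i-1}k,\frac ik)+\mathbb Z\big)$. Then $\prod f_i(Y_i)=0$.
As $\eta\to0$, the smallest admissible $p_i$ tend to $1/k$, so $\kappa=\sum p_i\to1$.
\end{proof}

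\begin{proof}[Proof of Theorem \ref{ThDet}]
Put $M=I-\sum p_iu_iu_i^T\ge(1-\kappa)I$ and fix $\delta\in(0,1)$. Let $g_i$ be a
mollification of $y\mapsto1-f_i(\sigma y)$. If $\sigma$ is large and the mollifier
has small support, the hypothesis gives
$$
|G_i(y)-p_iy|\le\frac{\delta(1-\kappa)}{N}(|y|+1)\qquad\text{for all }y .
$$
So the minimum in (\ref{min}) is attained, and (\ref{opt2}) gives
$|x-M^{-1}z|\le\delta(|x|+1)$. Thus $|x|\le(|M^{-1}z|+\delta)/(1-\delta)$.
Apply (\ref{master}) and remove the mollification. For all large $\sigma$,
$$
\E\prod_if_i(\sigma Y_i)\ge(2\pi)^{-n/2}
\int\exp\Big(-\frac{(|M^{-1}z|+\delta)^2}{2(1-\delta)^2}\Big)dz .
$$
As $\delta\to0$, the right side tends to $\det M=\det(I-PR)$. This proves (\ref{det}).

Now let all $p_i<1/c^+$. For a unit vector $v$, the weights
$\langle u_i,v\rangle^2/c^+$ have sum at most $1$. By concavity of the logarithm,
$$
\log\langle Mv,v\rangle\ge\sum_i\frac{\langle u_i,v\rangle^2}{c^+}\log(1-c^+p_i).
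$$
Summing over an orthonormal eigenbasis of $M$ gives the lower bound in
(\ref{twosided}). The upper bound follows from Theorem~\ref{ThCDP}, because
$f_i^{c^+}\le f_i$ and, by integration by parts,
$$
\E f_i(\sigma Y_i)=\E\Big[\frac{Y_i}\sigma\int_0^{\sigma Y_i}f_i\Big]\to1-p_i .
$$

Finally, take independent groups of $k$ identical variables, so that $c^+=k$. Let
the $1-f_i$ be indicators of $1$-periodic sets of density $p<1/k$. If the sets
within each group are disjoint, the limit is $(1-kp)^{N/k}=\det(I-PR)$. If they
coincide, it is $(1-p)^{N/k}$.
\end{proof}

\section{Proof of Corollary \ref{CorTorus}}

Let the inner product be given by a positive definite matrix $C$. Put
$u_i=C^{1/2}a_i/|C^{1/2}a_i|$, and let $f_i(y)$ be the indicator that
$|C^{1/2}a_i|\,y\notin A_i$ modulo $1$. As $\sigma\to\infty$, the law of
$\sigma C^{1/2}\xi$ modulo $\mathbb Z^n$ tends to the uniform law in total
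variation. So the first claim follows from (\ref{det}).

For the second claim we use a normalization of the kind in \cite{barthe}.
By Edmonds' theorem \cite{edmonds}, the convex hull of the indicator vectors of
linearly independent subfamilies of $(a_i)$ is given by the inequalities $x_i\ge0$
and $\sum_{i\in S}x_i\le\dim\mathrm{span}\{a_i:i\in S\}$. So $(p_i)$ is an interior
point of it. By the Cauchy--Binet formula, $\det(I+\sum e^{t_i}a_ia_i^T)$ is a
combination with positive coefficients of the terms $\exp\sum_{i\in S}t_i$ over
these subfamilies $S$. Hence
$$
\log\det\Big(I+\sum_ie^{t_i}a_ia_i^T\Big)-\sum_ip_it_i
$$
tends to infinity as $|t|\to\infty$. At its minimum put
$C=(I+\sum e^{t_i}a_ia_i^T)^{-1}$. Then $p_i=e^{t_i}a_i^TCa_i$, and so
$\sum p_iu_iu_i^T=I-C$. Thus $\kappa<1$. $\Box$

\end{document}
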